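\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A dimension threshold for consensus under strong coupling on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A leader-following model with Lipschitz agents and coupling $k\gamma(t)B$ is studied on an arbitrary time scale $\T$ unbounded above. We ask whether, for some bounded gain $\gamma$, every sufficiently large $k$ gives exponential consensus. We attach a dimension $D(\T)$ to the time scale and a number $d(B)$ to the network. The answer is yes if $D(\T)>d(B)$ and no if $D(\T)<d(B)$; equality is left undecided. For a periodic time scale, $D(\T)$ is the box dimension whenever the latter exists and is less than one. The threshold is $1/2$ for connected undirected networks, and $N/(N+2)$ for the class of all connected directed networks with $N\ge3$ followers. On the periodically repeated Cantor set, a constant gain works for all undirected networks under a condition on the smallest eigenvalue alone.
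\end{abstract}

\section{Introduction}
The purpose of this paper is to find the time scales on which strong coupling forces consensus. On the real line, Lipschitz agents on a connected network follow their leader once the coupling strength $k$ is large enough. On $h\mathbb{Z}$, a large $k$ destroys consensus. We show that the border between these two behaviours is given by a fractal dimension. It lies among time scales of measure zero, which may contain no interval at all.

Strong coupling in continuous time was treated in 1995 by Wu and Chua \cite{WC}. In 2003, P\"otzsche, Siegmund and Wirth \cite{PSW} characterized exponential stability of linear time-invariant systems on time scales. In 2009, Gravagne, Davis and DaCunha \cite{GDD} studied high-gain feedback on time scales, with the graininess $\mu$ shrinking as the gain grows. Russo and Wirth \cite{RW} obtained sufficient conditions for pinning synchronization by means of matrix measures. Our starting point is the 2019 paper of Ostaszewska, Schmeidel and Zdanowicz \cite{OSZ}. They consider a time-varying gain $\gamma$ and a symmetric matrix $B$ on time scales with both dense and scattered points. Their sufficient conditions require $\mu(t)\gamma(t)\lambda<1$ at every right-scattered point and for every eigenvalue $\lambda$ of $B$, so they limit the strength of the coupling.

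We remove this limit where that is possible. Theorem~\ref{T1} decides, except in the critical case $D(\T)=d(B)$, whether a bounded gain can give consensus for all large $k$. It allows directed networks and unbounded graininess. For periodic time scales with box dimension in $(1/2,1)$, Theorem~\ref{T2} gives one gain for all undirected networks. Theorem~\ref{T3} shows that on the Cantor set, and on non-lattice self-similar sets of dimension above $1/2$, a constant gain works for undirected networks with no restriction on their size or largest eigenvalue. To our knowledge, stability on time scales has not been related to their dimension before.

Several ideas are borrowed. The exponent $1/2$ is that of Wiman's theorem on entire functions. The weighted integral in our necessity proof follows Denjoy and Kjellberg, and Lemma~\ref{Lblock} uses a truncated Lindel\"of product; see \cite{Hay,Lev}. The relation between gaps and dimension goes back to Besicovitch and Taylor \cite{BT}, and the renewal argument to Lalley \cite{Lal}; see also \cite{Fal}. Balancing long steps by short ones is familiar from Chebyshev iteration \cite{LF,AGZ} and from periodic consensus gains \cite{YCZ}. There the spectrum is bounded and the steps can be chosen freely.

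For the calculus on time scales we refer to \cite{BP}.

\section{Mathematical model of the network dynamics}
Let $\T$ be a time scale with $\min\T=0$ and $\sup\T=\infty$, and let $\T^s$ and $\T^d$ be its sets of right-scattered and right-dense points. For $\tau\in\T^s$, the real interval $(\tau,\sigma(\tau))$ is called a \emph{gap}. Its length is $\mu(\tau)$. Half-open intervals are intervals of $\T$, and
\[
\int_{t'}^t f\,\Delta\tau=\int_{[t',t)}f\,d\tau+\sum_{\tau\in[t',t)}\mu(\tau)f(\tau),
\]
where $d\tau$ is Lebesgue measure restricted to $\T$.

Let $x_0(t)$ be the state of the leader, $x(t)\in\mathbb{R}^N$ the state of the followers, and $\eps=x-x_0\mathbf{1}$. We study the model of \cite{OSZ} with the coupling strength $k>0$ written separately:
\begin{equation}\label{model}
\eps^\Delta(t)=F(t,x(t))-F(t,x_0(t)\mathbf{1})-k\gamma(t)B\eps(t).
\end{equation}
The \emph{gain} $\gamma\colon\T\to\mathbb{R}$ is a bounded Borel function. The map $F$ is Borel and satisfies
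\begin{equation}\label{lip}
\Vert F(t,x)-F(t,y)\Vert\le\Lip\Vert x-y\Vert .
\end{equation}
Solutions are continuous functions satisfying the integrated form of \eqref{model}.

A network with link weights $a_{ij}\ge0$ and leader weights $p_i\ge0$ has $B_{ij}=-a_{ij}$ for $j\ne i$ and $B_{ii}=p_i+\sum_{j\ne i}a_{ij}$. It is \emph{connected} if every follower can be reached from the leader, and then $B$ is a nonsingular M-matrix. Below, $B$ is any real matrix with spectrum in the open right half-plane. For $\theta\in[0,\pi/2)$ put
\[
d_\theta=\frac{\pi}{2(\pi-\theta)},\qquad
\theta(B)=\max_{\lambda\in\operatorname{spec}B}|\arg\lambda|,\qquad
d(B)=d_{\theta(B)}\in[\tfrac12,1).
\]

Only forward evolution is used, so regressivity is not needed. For $t'\le t$,
\[
e_{-k\gamma B}(t,t')=\exp\Big(-kB\int_{[t',t)}\gamma\,d\tau\Big)\prod_{\tau\in[t',t)}\big(I-k\mu(\tau)\gamma(\tau)B\big).
\]
Variation of constants and \eqref{lip} give
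\begin{equation}\label{voc}
\Vert\eps(t)\Vert\le\Vert e_{-k\gamma B}(t,0)\Vert\,\Vert\eps(0)\Vert+\Lip\int_0^t\Vert e_{-k\gamma B}(t,\sigma(\tau))\Vert\,\Vert\eps(\tau)\Vert\,\Delta\tau .
\end{equation}
We use Gr\"onwall's inequality in the following form, obtained by iteration. If $m$ is a finite measure, $u\ge0$ is bounded, and $u(t)\le A+\int_{[0,t)}u\,dm$ on a set of full $m$-measure, then $u(t)\le A\exp m([0,t))$ on that set.

\begin{definition}
Equation \eqref{model} is \emph{exponentially stable} if there are $C,\alpha>0$ such that every solution satisfies $\Vert\eps(t)\Vert\le Ce^{-\alpha t}\Vert\eps(0)\Vert$ for $t\in\T$.
\end{definition}

\begin{definition}
A gain $\gamma$ is \emph{synchronizing} for $B$ if for every $\Lip$ there is $k_0$ such that \eqref{model} is exponentially stable for all $k\ge k_0$ and all $F$ satisfying \eqref{lip}.
\end{definition}

\section{Main results}
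The letters $c,C$ denote positive constants which may change from line to line. The symbol $o(t)$ refers to $t\to\infty$ in $\T$ with all other parameters fixed.

We first define the dimension. For a Borel function $g\colon\T\to[0,1]$ and $r>0$, put
\[
P_t(r)=P_t^g(r)=r\int_{[0,t)}g\,d\tau+\sum_{\tau\in[0,t)}\min\{1,r\mu(\tau)g(\tau)\}.
\]
For $g\equiv1$, the $\frac1{2r}$-neighbourhood of $\T\cap[0,t]$ has length $(P_t(r)+1)/r$. Thus $P_t(r)+1$ is comparable to the number of intervals of length $1/r$ needed to cover this set. For general $g$, the same holds for the image of this set under the contraction $t\mapsto\int_0^tg\,\Delta\tau$. The function $P_t(r)$ is nondecreasing in $r$, while $P_t(r)/r$ is nonincreasing and at most $t$.

\begin{definition}
A number $d\in[0,1]$ is \emph{admissible} if there are $g$ and $c_*>0$ such that
\begin{gather}
\liminf_{t\to\infty}P_t(1)/t>0,\label{A1}\\
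P_t(r')\ge c_*(r'/r)^dP_t(r)-o(t)\quad\text{for all }1\le r\le r'.\label{A2}
\end{gather}
The \emph{dimension} $D(\T)$ is the supremum of the admissible numbers, or $0$ if there are none.
\end{definition}

We call $\T$ \emph{periodic with cell $K$} if $\T=\bigcup_{j\ge0}(K+jT)$, where $K\subset[0,T]$ is compact and contains $0$ and $T$.

\begin{lemma}\label{Ldim}
We have $D(\T)=D$ in each of the following cases.
\begin{itemize}
\item[(i)] $cr^D\le\liminf_tP^1_t(r)/t\le\limsup_tP^1_t(r)/t\le Cr^D$ for all $r\ge1$.
\item[(ii)] $\T$ is periodic, and the box dimension of its cell exists and equals $D<1$.
\end{itemize}
In case (ii), for every $d\in(0,D)$ the $m$-th longest gap of the cell has length at least $cm^{-1/d}$, with $c=c(d)$.
\end{lemma}
\begin{proof}
If $d$ is admissible, then $\liminf_tP_t^1(r)/t\ge\liminf_tP_t^g(r)/t\ge cr^d$. Hence $D(\T)\le D$ in both cases. In case (i), $g\equiv1$ shows that $D$ is admissible.

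In case (ii), $P^1_T(r)=r^{D+o(1)}$ as $r\to\infty$. Let $n(\delta)$ be the number of gaps of the cell longer than $\delta$. For $0<\eta<1$ and $r'=r^{1-\eta}$, termwise comparison gives
\[
n(1/r)\ge P^1_T(r')-\frac{r'}{r}P^1_T(r)=r^{D-\eta D+o(1)}-r^{D-\eta+o(1)}.
\]
Since $D<1$, for each $d\in(0,D)$ we get $n(1/r)\ge r^d$ for large $r$. This proves the bound on the gaps. Choose a periodic $g$ with $\mu g=cm^{-1/d}$ at the $m$-th longest gap. Then $\lim_tP_t(r)/t=T^{-1}\sum_m\min\{1,crm^{-1/d}\}$ is comparable to $r^d$ for $r\ge1$, so $d$ is admissible.
\end{proof}

\begin{example}
We have $D(h\mathbb{N}_0)=0$. If $\T$ has positive lower density for Lebesgue measure, or if $\mu(t)\to0$, then $D(\T)=1$. If the cell is the middle-third Cantor set, then $D(\T)=\ln2/\ln3$.
\end{example}

Next we estimate the exponential function. For $\theta\in[0,\pi/2)$, a gain $\gamma\ge0$ and an interval $I$ of $\T$, put
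\[
\psi(y)=\ln|1-ye^{i\theta}|,\qquad
\Psi_I(r)=-r\cos\theta\int_I\gamma\,d\tau+\sum_{\tau\in I}\psi\big(r\mu(\tau)\gamma(\tau)\big).
\]
Always $\psi(y)\le\ln(1+y)\le y$ for $y\ge0$. If $\theta>0$, then also $|\psi'(y)|\le C/(1+y)$ and $|\psi(y)|\le Cy$.

\begin{lemma}\label{Lphi}
For $0<\rho<1$,
\begin{equation}\label{mellin}
\int_0^\infty\psi(z)z^{-\rho-1}dz=\frac{\pi\cos(\rho(\pi-\theta))}{\rho\sin\pi\rho}.
\end{equation}
On $(0,\infty)$, the function $\varphi_\rho(y)=-y^\rho\int_0^y\psi(z)z^{-\rho-1}dz$ is comparable to $\ln(1+y)$ if $\rho=d_\theta$, and to $\min\{y,y^\rho\}$ if $d_\theta<\rho<1$.
\end{lemma}
\begin{proof}
For $w>0$, integration by parts gives
\[
\int_0^\infty\ln(1+wz)z^{-\rho-1}dz=\frac{\pi w^\rho}{\rho\sin\pi\rho}.
\]
This extends analytically to $|\arg w|<\pi$. Taking $w=e^{-i(\pi-\theta)}$ and real parts gives \eqref{mellin} for $\theta>0$. The case $\theta=0$ follows by monotone convergence.

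The function $\psi$ is negative on $(0,2\cos\theta)$ and positive to the right of this interval. The integral \eqref{mellin} is nonpositive for $\rho\ge d_\theta$. Hence $\varphi_\rho$ is positive and continuous. As $y\to0$, $\varphi_\rho(y)\sim y\cos\theta/(1-\rho)$. As $y\to\infty$, $\varphi_\rho(y)/y^\rho$ has a positive limit if $\rho>d_\theta$. If $\rho=d_\theta$, then $\varphi_\rho(y)=y^\rho\int_y^\infty\psi(z)z^{-\rho-1}dz\sim\rho^{-1}\ln y$.
\end{proof}

\begin{lemma}\label{Lblock}
Let $0<\theta<\pi/2$ and $d_\theta<\rho<1$. There are a summable sequence $b_m\in(0,\frac12]$ and a constant $C_0$ such that
\[
\sum_{m=1}^s\psi(b_my)\le-\min\{1,y\}\quad\text{whenever }y>0\text{ and }s\ge C_0\max\{1,y\}^\rho .
\]
\end{lemma}
\begin{proof}
Put $b_m=\frac12(1+m/A)^{-1/\rho}$ and $f(u)=\psi\big(\frac y2(1+u/A)^{-1/\rho}\big)$. Then
\[
\sum_{m\ge1}f(m)\le\int_0^\infty f\,du+\int_0^\infty|f'|\,du\le-A\rho\,\varphi_\rho(y/2)+C\ln(1+y),
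\]
with $C$ independent of $A$. By Lemma~\ref{Lphi} we can fix $A$ so large that the right side is at most $-2\min\{y,y^\rho\}$ for all $y>0$. Under the assumption on $s$,
\[
\sum_{m>s}|f(m)|\le Cys^{1-1/\rho}\le CC_0^{1-1/\rho}\min\{y,y^\rho\}.
\]
For large $C_0$, the sum of the first $s$ terms is therefore at most $-\min\{y,y^\rho\}\le-\min\{1,y\}$.
\end{proof}

\begin{lemma}\label{Lnorm}
Let $\theta(B)<\theta<\pi/2$. There are a Hermitian norm on $\mathbb{C}^N$ and finitely many numbers $r_i>0$ such that, for all $k>0$ and all gains $\gamma\ge0$,
\begin{equation}\label{norm}
\Vert e_{-k\gamma B}(t,t')\Vert\le\exp\max_i\Psi_{[t',t)}(kr_i).
\end{equation}
If $B$ is symmetric, this holds for every $\theta\in[0,\pi/2)$, with the Euclidean norm and with the eigenvalues as the $r_i$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $\operatorname{Re}\lambda-\eta\ge(|\lambda|+\eta)\cos\theta$ for every eigenvalue $\lambda$. A rescaled Jordan basis gives an inner product in which the generalized eigenspaces are orthogonal and $\Vert B-\lambda I\Vert\le\eta$ on each of them. Put $r=|\lambda|+\eta$. A unit vector $v$ in the corresponding space satisfies $\Vert Bv\Vert\le r$ and $\operatorname{Re}\langle Bv,v\rangle\ge r\cos\theta$. On this space, for $a\ge0$,
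\[
\Vert I-aB\Vert^2\le1-2ar\cos\theta+a^2r^2=e^{2\psi(ar)},\qquad\Vert e^{-aB}\Vert\le e^{-ar\cos\theta}.
\]
Multiplying these bounds gives \eqref{norm}. For symmetric $B$, take $\eta=0$.
\end{proof}

We now construct gains. Fix $\theta$, $\rho$ and $(b_m)$ as in Lemma~\ref{Lblock}, positive integers $s_0,s_1,\dots$, and a Borel function $g\colon\T\to[0,1]$ with $\mu g\le1$. For $j\ge0$ let
\[
G_j=\{\tau\in\T^s\colon 2^{-j-1}<\mu(\tau)g(\tau)\le2^{-j}\},\qquad n_j(t)=\#\big(G_j\cap[0,t)\big).
\]
List $G_j$ in increasing order and cut it into consecutive \emph{blocks} of $s_j$ points. If $G_j$ is finite, the last block may be shorter. Define $\gamma$ by
\begin{equation}\label{gain}
\mu(\tau)\gamma(\tau)=b_m2^{-j}\quad\text{at the $m$-th point of each block of }G_j,
\end{equation}
and by $\gamma=g$ at all other points. Then $0\le\gamma\le g$.

\begin{lemma}\label{Lmain}
Let $\theta(B)<\theta$. There is $C_1\ge1$, depending only on $B,\theta,\rho$, with the following property. Let $k>0$, $y_j=k2^{-j}$ and $Y\ge2$. Suppose that $s_j\ge C_1Y^\rho$ whenever $y_j\le Y$. Then every solution of \eqref{model} with the gain \eqref{gain} satisfies
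\[
\Vert\eps(t)\Vert\le\exp\big(C_1Y+H(t)+\Lip e^{C_1Y}t\big)\Vert\eps(0)\Vert,
\]
where
\[
H(t)=-\frac1{C_1}\Big(k\int_{[0,t)}g\,d\tau+\sum_{y_j\le Y}\frac{n_j(t)}{s_j}\min\{1,y_j\}\Big)+C_1\sum_{y_j>Y}n_j(t)\ln y_j .
\]
\end{lemma}
\begin{proof}
Let $r$ be one of the numbers $r_i$ of Lemma~\ref{Lnorm}. We claim that, for large $C_1$,
\begin{equation}\label{add}
\Psi_{[t',t)}(kr)\le H(t)-H(t')+C_2Y,
\end{equation}
where $C_2$ depends only on $B,\theta,\rho$. We compare the contributions to $\Psi$ and to $H$.

The Lebesgue integrals compare correctly if $C_1r\cos\theta\ge1$. A point of $G_j$ with $y_j>Y$ contributes to $\Psi$ at most $\ln(1+ry_j)\le C_1\ln y_j$.

Now let $y_j\le Y$. By Lemma~\ref{Lblock}, a complete block of $G_j$ inside $[t',t)$ contributes to $\Psi$ at most
\[
-\min\{1,ry_j\}\le-C_1^{-1}\min\{1,y_j\},
\]
and the right side is its contribution to $H$. The remaining points of $G_j\cap[t',t)$ lie in at most two blocks. The points from each of them contribute at most $ry_j\sum_mb_m$ to $\Psi$ and at least $-y_j$ to $H$. Since $\sum_{y_j\le Y}y_j\le2Y$, the claim follows.

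We work in the norm of Lemma~\ref{Lnorm}, in which the Lipschitz constant is at most $C\Lip$. Note that $H(\sigma(\tau))\ge H(\tau)-1$. By \eqref{voc}, \eqref{norm} and \eqref{add}, the function $u=e^{-H}\Vert\eps\Vert$ satisfies
\[
u(t)\le e^{C_2Y}u(0)+C\Lip e^{C_2Y+1}\int_0^tu\,\Delta\tau .
\]
Apply Gr\"onwall's inequality, return to the Euclidean norm and enlarge $C_1$.
\end{proof}

The main theorem can now be proved.

\begin{theorem}\label{T1}
Let $\T$ be any time scale with $\min\T=0$ and $\sup\T=\infty$, and let $B$ be a real matrix with spectrum in the open right half-plane.
\begin{itemize}
\item[(i)] If $D(\T)>d(B)$, there is a synchronizing gain $\gamma\colon\T\to[0,1]$ for $B$.
\item[(ii)] If $D(\T)<d(B)$, there is no synchronizing gain for $B$. In fact, for every bounded gain, of any sign, there are arbitrarily large $k$ for which \eqref{model} with $F=0$ is not exponentially stable.
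\end{itemize}
\end{theorem}
\begin{proof}
(i) Take an admissible $d>d(B)$ and the corresponding $g$. Replacing $g$ by $\min\{g,1/\mu\}$ on $\T^s$ does not change $P_t(r)$ for $r\ge1$, so we may assume $\mu g\le1$. Choose $\theta>\theta(B)$ and $\rho$ with $d_\theta<\rho<d$. Use the gain \eqref{gain} with $s_j=s=\lceil C_1Y^\rho\rceil$ for all $j$, where $Y\ge2$ will be fixed below.

Let $k\ge1$. By the definition of $G_j$,
\[
P_t(k)\le k\int_{[0,t)}g\,d\tau+\sum_{y_j\le Y}n_j(t)\min\{1,y_j\}+\sum_{y_j>Y}n_j(t).
\]
Hence
\[
H(t)\le-\frac{P_t(k)}{C_1s}+\sum_{y_j>Y}n_j(t)(1+C_1\ln y_j).
\]
The last sum has finitely many terms. For each of them $1\le2^j<k$, so \eqref{A2} gives
\[
n_j(t)\le2P_t(2^j)\le2c_*^{-1}y_j^{-d}P_t(k)+o(t).
\]
The $y_j$ form a geometric progression. Therefore
\[
H(t)\le-\big(cY^{-\rho}-CY^{-d}\ln Y\big)P_t(k)+o(t),
\]
with $c,C$ independent of $k$ and $Y$. Since $\rho<d$, we can fix $Y$ so that the bracket is positive. The gain is now fixed, and it depends on neither $k$ nor $\Lip$.

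By \eqref{A1} and \eqref{A2}, $H(t)\le-c'k^dt+o(t)$ with $c'>0$ independent of $k$. By Lemma~\ref{Lmain}, equation \eqref{model} is exponentially stable whenever $k\ge1$ and $c'k^d>\Lip e^{C_1Y}$.

(ii) Suppose that \eqref{model} with $F=0$ is exponentially stable for all large $k$. We show that $d=d(B)$ is admissible. After rescaling $k$ we may assume $g=|\gamma|\le1$. Put $\theta=\theta(B)$, take an eigenvalue $\lambda=|\lambda|e^{i\theta}$, and let $\Psi_t=\Psi_{[0,t)}$ be formed with the gain $g$.

Since $|1+ye^{i\theta}|\ge|1-ye^{i\theta}|$ for $y\ge0$, we have $\Psi_t(k|\lambda|)\le\ln|e_{-k\gamma\lambda}(t,0)|$. Applying stability to the real and imaginary parts of an eigenvector, we find $r_0\ge1$ such that
\begin{equation}\label{neg}
\limsup_{t\to\infty}\Psi_t(r)/t<0\quad\text{for all }r\ge r_0 .
\end{equation}
Define
\[
M_t(r)=-\int_0^r\Psi_t(y)y^{-d-1}dy,\qquad
S_t(r)=r\int_{[0,t)}g\,d\tau+\sum_{\tau\in[0,t)}\ln\big(1+r\mu(\tau)g(\tau)\big).
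\]
Termwise integration is allowed because $\psi(y)\le y$. It gives
\[
r^dM_t(r)=\frac{r\cos\theta}{1-d}\int_{[0,t)}g\,d\tau+\sum_{\tau\in[0,t)}\varphi_d\big(r\mu(\tau)g(\tau)\big).
\]
By Lemma~\ref{Lphi}, $r^dM_t(r)$ is comparable to $S_t(r)$, uniformly in $r$ and $t$.

Since $\Psi_t(y)/t\le y$, Fatou's lemma and \eqref{neg} give
\[
\liminf_{t\to\infty}\big(M_t(r')-M_t(r)\big)/t>0\quad\text{for }r_0\le r<r'.
\]
Consequently $\liminf_tS_t(2r_0)/t>0$, and for some $c_1>0$,
\begin{equation}\label{Sreg}
S_t(r')\ge c_1(r'/r)^dS_t(r)-o(t)\quad\text{for }r_0\le r\le r'.
\end{equation}

It remains to pass from $S_t$ to $P_t$. Clearly $P_t\le2S_t$. Fix $R>1$ with $c_1R^d\ge2$. From \eqref{Sreg} and the inequality $\ln\frac{1+Ry}{1+y}\le R\min\{1,y\}$ we get
\[
S_t(r)-o(t)\le S_t(Rr)-S_t(r)\le RP_t(r)\quad\text{for }r\ge r_0 .
\]
Thus $\liminf_tP_t(2r_0)/t>0$, which implies \eqref{A1}. Moreover, \eqref{A2} holds for $r_0\le r\le r'$ with the constant $c_1/(2R)$. Since $P_t(r)\le P_t(r_0r)\le r_0P_t(r)$, it holds for all $1\le r\le r'$ with the constant $c_1/(2Rr_0)$. Hence $D(\T)\ge d(B)$.
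\end{proof}

\begin{corollary}\label{Cnet}
\begin{itemize}
\item[(i)] A connected undirected network has a synchronizing gain if $D(\T)>1/2$, and has none if $D(\T)<1/2$.
\item[(ii)] Let $N\ge3$. Every connected weighted directed network with $N$ followers has a synchronizing gain if and only if $D(\T)\ge N/(N+2)$.
\item[(iii)] Every connected weighted directed network, of any size, has a synchronizing gain if and only if $D(\T)=1$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $B$ is symmetric and $d(B)=1/2$. The eigenvalues of a nonsingular M-matrix of order $N\ge3$ satisfy $|\arg\lambda|<\pi/2-\pi/N$; see \cite{Kel} and \cite[Section~2.5]{HJ}. This means $d(B)<N/(N+2)$.

Conversely, consider the directed ring with unit link weights and all leader weights equal to $p>0$. Its matrix has the eigenvalue $1+p-e^{2\pi i/N}$, so $d(B)\to N/(N+2)$ as $p\to0$. Theorem~\ref{T1} gives (ii), and (iii) follows.
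\end{proof}

\begin{example}
Let the cell be the middle-third Cantor set, so that $3/5<D(\T)<2/3$. Every connected undirected network, and every connected directed network with three followers, has a synchronizing gain. Some directed ring with four followers has none.
\end{example}

In general, $D(\T)$ cannot be replaced by the box dimension.

\begin{example}
Let the cell be a countable set with $n_j$ gaps of length $\delta_j$ for $j\ge1$, where
\[
n_j\delta_j=\ell_j=e^{-j!},\qquad\delta_j\le\ell_{j+1}^{\,j},\qquad n_{j+1}\ge2n_j .
\]
For $\delta_{j+1}\le\delta\le\delta_j$, its $\delta$-neighbourhood has length at least $\ell_{j+1}\ge\delta^{1/j}$. So its box dimension is $1$.

Suppose that some $d\in(0,1)$ is admissible. Put $v(\delta)=\limsup_t\delta P_t(1/\delta)/t$ and $w_j=v(\delta_j)$. Then $0<w_j\le C\ell_j$ and $v(\delta)\le w_{j+1}+Cn_j\delta$. For large $j$, the number $\delta=w_{j+1}/n_j$ is at most $\delta_j$, and \eqref{A2} gives
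\[
Cw_{j+1}\ge v(\delta)\ge c_*(w_{j+1}/\ell_j)^{1-d}w_j .
\]
So $w_j\le Cw_{j+1}^d$. Iterating, $w_j\le C\exp(-d^n(j+n)!)\to0$ as $n\to\infty$, a contradiction. Hence $D(\T)=0$, and no network has a synchronizing gain.
\end{example}

The gain in Theorem~\ref{T1} depends on $B$. For periodic time scales as in Lemma~\ref{Ldim}(ii), this can be avoided.

\begin{theorem}\label{T2}
Let $\T$ be periodic with a cell of box dimension $D$, and let $1/2<d<D<1$. There is a single gain $\gamma\colon\T\to[0,1]$ which is synchronizing for every $B$, of any order, with $d(B)<d$. In particular, it is synchronizing for every connected undirected network.
\end{theorem}
\begin{proof}
Choose $\theta$ with $d_\theta=d$, and choose $d<\rho<d'<D$. By Lemma~\ref{Ldim} there is a periodic $g$ with $\mu g=cm^{-1/d'}\le1$ at the $m$-th longest gap of the cell. The densities $\nu_j=\lim_tn_j(t)/t$ satisfy $\nu_j\le C2^{jd'}$ for all $j$, and $\nu_j\ge c2^{jd'}$ for large $j$. Use the gain \eqref{gain} with $s_j=\lceil\sqrt{j+1}\,\rceil$.

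Fix $B$ with $d(B)<d$. For large $k$ put $J=\lceil\log_2k\rceil$ and define $Y$ by $C_1Y^\rho=\sqrt{J/2}$. As $k\to\infty$ we have $Y\to\infty$, and $Y=o(\ln k)$ because $\rho>1/2$. If $y_j\le Y$, then $j\ge J/2$, so Lemma~\ref{Lmain} applies. Among the negative terms of $H$ keep only the one with $j=J$, for which $1/2<y_J\le1$ and $s_J\le CY^\rho$. Then
\[
\limsup_{t\to\infty}H(t)/t\le-k^{d'}\big(cY^{-\rho}-CY^{-d'}\ln Y\big)\le-k^{\rho}
\]
for large $k$. Since $\Lip e^{C_1Y}=\Lip k^{o(1)}$, equation \eqref{model} is exponentially stable for all large $k$.
\end{proof}

We turn to the constant gain. Let $f_1,\dots,f_p$, $p\ge2$, be increasing similarities with ratios $q_i$. Assume that they map the real interval $[0,1]$ onto pairwise disjoint subintervals, and that $f_1(0)=0$ and $f_p(1)=1$. Their attractor $K$ is a \emph{self-similar Cantor set}. It has measure zero, and its box dimension $D\in(0,1)$ is given by $\sum q_i^D=1$. It is \emph{non-lattice} if some ratio $\ln q_i/\ln q_j$ is irrational.

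The images of $[0,1]$ under compositions of the $f_i$, including $[0,1]$ itself, are called \emph{cylinders}. Each cylinder has $p$ children, and each gap of $K$ lies between two children of a unique cylinder.

\begin{lemma}\label{Lcantor}
Let $\T$ be periodic with a self-similar Cantor cell $K$, let $\gamma\equiv1$ and $\theta\in[0,\pi/2)$, and suppose that
\begin{equation}\label{decay}
\Psi_{[0,1)}(r)\le C-cr^D\quad\text{for }r>0 .
\end{equation}
For every $\Lip$ there is $\Lambda$, depending only on $K,\theta,\Lip$, with the following property. If \eqref{lip} and \eqref{norm} hold in the same norm and all $kr_i\ge\Lambda$, then $\Vert\eps(j+1)\Vert\le\frac12\Vert\eps(j)\Vert$ for $j=0,1,\dots$.
\end{lemma}
\begin{proof}
It suffices to take $j=0$. Put $q=\min q_i$. Let $h,h'$ be distinct gaps, lying between children of cylinders $J,J'$ with $|J|\le|J'|$. Then $h'$ is not inside a child of $J$. So the child of $J$ adjacent to $h$ on the side of $h'$ lies between $h$ and $h'$. Hence
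\begin{equation}\label{sep}
\text{between $h$ and $h'$ lies a cylinder of length at least }q\min\{|h|,|h'|\}.
\end{equation}

\emph{Step 1: the kernel.} Let $t'<t$, where $t'$ is $0$ or the right end of a gap, and $t$ is $1$ or the left end of a gap. The real interval $I=[t',t]$ is a finite union of \emph{pieces}, namely the maximal cylinders in $I$ and the gaps separating them. Unless $I=[0,1]$, each piece is a child, or a gap between children, of a cylinder containing $t'$ or $t$. Its length is comparable to the length of that cylinder. The cylinders containing a given point have geometrically decreasing lengths. So at most $C$ pieces have length in any range $(\delta,2\delta]$.

Let $\ell$ be the largest length of a cylinder in $I$, and let $h$ be a longest gap in $I$. By \eqref{sep}, all other gaps in $I$ have length at most $\ell/q$. It follows that $|I|-|h|\le C\ell$.

A cylinder $J$ contributes $\Psi_{[0,1)}(|J|r)$ to $\Psi_{[t',t)}(r)$. By \eqref{decay} and $\Psi_{[0,1)}(y)\le y$, this is at most $C\ln(1+|J|r)$. Use \eqref{decay} for a longest cylinder and the logarithmic bounds for the other pieces. Since $\sum_{n\ge0}\ln(1+2^{-n}y)\le C\ln^2(2+y)$, we get
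\[
\Psi_{[t',t)}(r)\le\ln(1+|h|r)+C\ln^2(2+\ell r)-c(\ell r)^D .
\]
Put $E_\Lambda(t',t)=\sup_{r\ge\Lambda}\exp\Psi_{[t',t)}(r)$. Then $E_\Lambda(t',t)\to0$ as $\Lambda\to\infty$. Since $1+|h|r\le(1+|h|/\ell)(1+\ell r)$, also $E_\Lambda(t',t)\le C(1+|h|/\ell)$. Both $\dist(t',h)$ and $\dist(t,h)$ are at most $C\ell$, so
\begin{equation}\label{ker}
E_\Lambda(t',t)\le C\alpha(t')\beta(t).
\end{equation}
Here $\alpha(t)$ and $\beta(t)$ are the suprema of $(1+|h|/\dist(t,h))^{1/2}$ over the gaps $h$ of $K$ to the right and to the left of $t$, respectively. Each gap $h$ is flanked by cylinders of length at least $q|h|$, so $\alpha(0)$ and $\beta(1)$ are finite.

\emph{Step 2: summability.} For a gap $h=(\tau_h,\sigma(\tau_h))$ write $\alpha_h=\alpha(\sigma(\tau_h))$ and $\beta_h=\beta(\tau_h)$. We show that
\begin{equation}\label{sum}
\sum_h|h|\alpha_h\beta_h<\infty .
\end{equation}
For distinct gaps put $w(h,h')=(|h'|/\dist(h,h'))^{1/2}$ if $\dist(h,h')<q|h'|$. In all other cases put $w(h,h')=0$. If $w(h,h')\ne0$, then \eqref{sep} gives $|h|\le\dist(h,h')/q$. So every point of $h$ is within $(1+1/q)\dist(h,h')\le2|h'|$ of $h'$, and
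\begin{equation}\label{schur}
\sum_h|h|\,w(h,h')\le C\int_0^{2|h'|}(|h'|/z)^{1/2}dz\le C|h'|.
\end{equation}

Take gaps $h_1,h_2$ on opposite sides of $h$, labelled so that $|h_1|\le|h_2|$. Put $z_i=\dist(h,h_i)$ and
\[
\Pi=(1+|h_1|/z_1)^{1/2}(1+|h_2|/z_2)^{1/2}.
\]
If $z_i\ge q^2|h_i|/4$ for some $i$, then $\Pi\le C(1+w(h,h_1)+w(h,h_2))$. Otherwise \eqref{sep} gives
\[
|h|+z_1\le2z_1/q<q|h_1|/2\le\tfrac12\dist(h_1,h_2).
\]
Since $\dist(h_1,h_2)=z_1+|h|+z_2$, we get $\dist(h_1,h_2)\le2z_2<q|h_2|$. Thus $w(h,h_2)\le\sqrt2\,w(h_1,h_2)$ and $\Pi\le Cw(h,h_1)w(h_1,h_2)$. Taking suprema,
\[
\alpha_h\beta_h\le C\Big(1+\sum_{h_1}w(h,h_1)+\sum_{h_1,h_2}w(h,h_1)w(h_1,h_2)\Big).
\]
Now \eqref{sum} follows from \eqref{schur} and $\sum|h|=1$.

\emph{Step 3: conclusion.} Let $\Vert\eps(0)\Vert=1$ and $u_h=\Vert\eps(\tau_h)\Vert/\beta_h$, which is bounded. As $K$ has measure zero, the integral in \eqref{voc} is a sum over gaps. By \eqref{norm} and \eqref{ker},
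\[
u_h\le C+C\Lip\sum_{\tau_{h'}<\tau_h}|h'|\alpha_{h'}\beta_{h'}u_{h'} .
\]
Gr\"onwall's inequality and \eqref{sum} give $u_h\le A$, where $A$ depends only on $K,\theta,\Lip$. Using \eqref{voc} once more,
\[
\Vert\eps(1)\Vert\le E_\Lambda(0,1)+\Lip A\sum_h|h|\beta_hE_\Lambda(\sigma(\tau_h),1).
\]
By \eqref{ker}, \eqref{sum} and dominated convergence, the right side tends to $0$ as $\Lambda\to\infty$.
\end{proof}

\begin{theorem}\label{T3}
Let $\T$ be periodic with cell $K$, and let $\gamma\equiv1$.
\begin{itemize}
\item[(i)] Let $K$ be the middle-third Cantor set, or a non-lattice self-similar Cantor set of dimension $D>1/2$. For every $\Lip$ there is $\Lambda$ such that \eqref{model} is exponentially stable for every $N$, every $F$ satisfying \eqref{lip}, and every symmetric $B$ with $k\lambda_{\min}(B)\ge\Lambda$.
\item[(ii)] Let $K$ be a non-lattice self-similar Cantor set of dimension $D$. The constant gain is synchronizing for every $B$ with $d(B)<D$.
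\end{itemize}
\end{theorem}
\begin{proof}
Within one period, $\Vert\eps\Vert$ grows at most by the factor $e^{k\Vert B\Vert+\Lip}$. By Lemmas~\ref{Lnorm} and~\ref{Lcantor}, it is therefore enough to verify \eqref{decay}. We do this with $\theta=0$ for the middle-third set, and with any $\theta>0$ such that $d_\theta<D$ in the non-lattice case. Since $\Psi_{[0,1)}(r)\le r$, only large $r$ matter.

The middle-third set has $2^{n-1}$ gaps of length $3^{-n}$ for each $n\ge1$. For $r=3^jy$ with $j\ge1$ and $1\le y<3$,
\[
\Psi_{[0,1)}(r)=2^{j-1}\sum_{n\ge1-j}2^n\ln|1-y3^{-n}| .
\]
We bound the sum in three parts.
\begin{itemize}
\item The terms with $n\ge2$ sum to at most $-y\sum_{n\ge2}(2/3)^n=-4y/3$.
\item The terms with $n=0,1$ sum to $\ln\big((y-1)(1-y/3)^2\big)\le\ln(32/243)$.
\item The terms with $n<0$ sum to at most $\sum_{m\ge1}2^{-m}\ln(3^my)=\ln(9y)$.
\end{itemize}
The total is at most $\ln(32/27)+\ln y-4y/3<-1$. Hence $\Psi_{[0,1)}(r)\le-2^{j-1}\le-r^D/4$.

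In the non-lattice case, let $n(\delta)$ count the gaps of $K$ longer than $\delta$. Let $n_1(\delta)$ count those among them which lie between children of $[0,1]$. Then $Z(u)=e^{-Du}n(e^{-u})$ vanishes for $u\le0$ and satisfies
\[
Z(u)=\sum_iq_i^DZ(u+\ln q_i)+e^{-Du}n_1(e^{-u}).
\]
This is a renewal equation with a non-arithmetic distribution and a directly Riemann integrable, nonnegative, nonzero forcing term. By the renewal theorem \cite[Section~XI.1]{Fel}, $Z(u)$ tends to a finite limit $A>0$. In particular $\delta^Dn(\delta)$ is bounded. Since $\Psi_{[0,1)}(r)=\int_0^\infty n(y/r)\psi'(y)\,dy$, dominated convergence gives
\[
\lim_{r\to\infty}r^{-D}\Psi_{[0,1)}(r)=A\int_0^\infty y^{-D}\psi'(y)\,dy=AD\int_0^\infty\psi(y)y^{-D-1}dy .
\]
By \eqref{mellin}, this limit is negative when $D>d_\theta$.
\end{proof}

The last example shows that a time-varying gain is really needed in Theorems~\ref{T1} and~\ref{T2}. It also shows that the linear equation can be misleading at the critical dimension.

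\begin{example}
Let the cell consist of $0$ and a sequence decreasing to $0$, with gaps of lengths $\mu_1>\mu_2>\cdots$ counted from the right. Let $\gamma\equiv1$ and $\Lip>0$. Let $B$ be symmetric of order two, with eigenvalues $0<\lambda_1<\lambda_2$ and orthonormal eigenvectors $v_1,v_2$. Put $r=k\lambda_1$, $\kappa=\lambda_2/\lambda_1$ and $f(r)=\prod_m(1-\mu_mr)$.

Fix $M\ge3$. In each period let $F(t,x)=\Lip v_2v_1^Tx$ at the left end of the $M$-th gap, $F(t,x)=\pm\Lip v_1v_2^Tx$ at the left end of the first gap, and $F=0$ elsewhere. The map over one period has trace $f(r)+f(\kappa r)\pm W$, where
\[
W=\Lip^2\mu_1\mu_M\prod_{m>M}(1-\mu_mr)\prod_{1<m<M}(1-\mu_m\kappa r).
\]
If $|W|>2$, one of the two signs gives an unstable equation.

(a) Let $\mu_m=m^{-1/D}$ with $1/2<D<1$, so that $D(\T)=D$. Take $r=1/(2\mu_M)$. The first product in $W$ is at least $e^{-CM}$, with $C=C(D)$. For $\kappa>2$, the second has modulus at least $(\kappa/2-1)^{M-2}$. For large $\kappa$, therefore, $|W|\to\infty$ as $M\to\infty$. So the constant gain is not synchronizing, although Theorem~\ref{T2} provides a gain which is.

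(b) Let $\mu_m=1/(m(m+1))$. Up to one point per period and a shift, this is the time scale of \cite[Example~6]{OSZ}, and $D(\T)=1/2$. For $r=z(z+1)$ we have $f(r)=\sin(\pi z)/(\pi r)$. So with $F=0$, every undirected network with $k\lambda_{\min}>1/\pi$ reaches consensus.

Now take $z=M+\frac12$. For $m\le M$ we have $\mu_mr>1$, and hence $|1-\mu_m\kappa r|\ge\kappa|1-\mu_mr|$ and $|1-\mu_mr|\le\mu_mr$. It follows that
\[
|W|\ge\Lip^2\kappa^{M-2}/(\pi r^3)\to\infty\quad\text{as }M\to\infty .
\]
Thus, for every $\kappa>1$ and every $\Lip>0$, consensus under the constant gain can be destroyed at arbitrarily large $k$.
\end{example}

\end{document}
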